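# Fundamental limitations on the decentralised control of lossless systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the $H_2$ performance that is achievable when each of the $n$ ports of a strictly proper lossless system is controlled using only its own noisy measurement. The lower bound covers all causal controllers, including those that signal to each other through the plant. The upper bound is achieved by passive linear controllers. If a symmetry makes the ports interchangeable, the bounds fix the optimal $H_2$ norm to within a factor of four, for any order and any $n$. Over all such lossless systems, symmetric or not, decentralisation increases the squared norm by a worst case factor of order $n^{1/4}$. For linearised, undamped swing equations the worst case factor is of order $\min\{n^{1/4},(1+\lambda\bar M)^{1/6}\}$, where $\bar M$ is the harmonic mean of the inertias and $\lambda$ is the stiffness of the network. Without symmetry, time-varying controllers can beat all time-invariant ones by a power of $n$.

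***Keywords –*** **Decentralised control, Optimal control, Power systems**

## I. Introduction

Lossless models describe networks that transport energy with little waste, such as electrical transmission grids. Lindberg and Pates [1] showed that the optimal squared $H_2$ norm for a lossless process $G(s)=C(sI-A)^{-1}B$ equals $2\tau$, where
$$\tau=\operatorname{tr}(CB).$$
For a power system this number depends only on the inertias. However, the controller that attains it contains a copy of the network and reads every measurement, whereas fast frequency control is carried out locally. This leads to the following problem.

**Problem 1.** Let
$$dx=Ax\,dt+B(u\,dt+dw),\quad x(0)=0,\qquad h=Cx,\qquad dy=h\,dt+dv, \tag{1}$$
where $(w,v)$ is a standard $2n$-dimensional Brownian motion with respect to a filtration for which $u$ is progressively measurable. Call $u$ *decentralised* if each $u_k$ is a causal measurable function of $y_k$ and of a shared random seed $R$ drawn at time zero. Find
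$$\gamma_{\rm dec}^2=\inf_{u\text{ decentralised}}J(u),\qquad J(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\left(|h|^2+|u|^2\right)dt .$$

We write $\gamma_{\rm lti}^2$ for the infimum over stabilising diagonal rational controllers. For these, $J$ is the squared $H_2$ norm of the closed loop map $T_{zw}$ studied in [1].

The main result is Theorem 1 in Section II. It shows that for every lossless process
$$\tfrac35\,I_-\le\gamma_{\rm dec}^2\le\gamma_{\rm lti}^2\le 9\,I_+ ,$$
where $I_\pm$ are computed one frequency at a time. When the ports are interchangeable,
$$I_-=I_+=\frac1{2\pi}\int_{-\infty}^{\infty}\min_{d\ge0}\Big\{nd+\sum_{l=1}^n\frac{\sigma_l(\omega)^2}{1+d\,\sigma_l(\omega)^2}\Big\}\,d\omega ,$$
where the $\sigma_l(\omega)$ are the singular values of $G(j\omega)$.

Unlike the centralised limit, this expression depends on the network. In Section III-A we use it to find the decentralised counterpart of the harmonic mean law of [1]. Section III-B discusses inertia, topology and communication. Section III-C shows that for general lossless systems the ratio $\gamma_{\rm lti}/\gamma_{\rm dec}$ is unbounded.

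Problem 1 is in general neither partially nested [2] nor quadratically invariant [3], and in such problems nonlinear signalling can outperform linear control [4]. The limitations for large networks in [5], [6] are therefore stated for classes of linear controllers. Whittle and Rudge [7] likewise solved a symmetric team problem within the linear class. The closest results that cover all controllers are the constant factor solutions of Witsenhausen's problem [8] and of the infinite horizon problem with a scalar state and two controllers [9]. More recently, entropy and transport inequalities have been used to decide when linear laws are optimal in Witsenhausen's problem [10]. The constants obtained here are independent of both the state dimension and the number of controllers.

## II. Fundamental limitations

Throughout, *lossless* means that $(A,B)$ is controllable and that for some $P\succ0$
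$$PA+A^{\mathsf T}P=0,\qquad PB=C^{\mathsf T}. \tag{2}$$
Then $(C,A)$ is observable, and $G=G(j\omega)$ is skew-Hermitian away from its poles. We use $\|\cdot\|$ for the Frobenius norm, and write
$$\|F\|_2^2=\frac1{2\pi}\int\|F\|^2d\omega,\qquad \|u\|_T^2=\mathbb E\int_0^T|u|^2dt .$$

Define
$$\Psi_-(\omega)=\min_{D\succeq0\text{ diagonal}}\Big\{\operatorname{tr}D+\operatorname{tr}\big[G^*(I+GDG^*)^{-1}G\big]\Big\}. \tag{3}$$
This is a convex program in $n$ variables. Restricting it to $D=dI$ gives
$$\Psi_+(\omega)=\min_{d\ge0}\Big\{nd+\sum_l\frac{\sigma_l^2}{1+d\sigma_l^2}\Big\}. \tag{4}$$
Set $I_\pm=\frac1{2\pi}\int\Psi_\pm\,d\omega$.

For $\eta\ge1$, call $G$ *$\eta$-homogeneous* if, for almost every $\omega$, the orthogonal projection $\Pi$ onto each eigenspace of $GG^*$ with nonzero eigenvalue satisfies $\Pi_{kk}\le\eta\operatorname{tr}(\Pi)/n$ for all $k$.

**Theorem 1.** *For every lossless process,*
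$$\tfrac35\,I_-\le\gamma_{\rm dec}^2\le\gamma_{\rm lti}^2\le9\,I_+ .$$
*If the process is $\eta$-homogeneous, then $I_+\le\sqrt\eta\,I_-$, and hence $\gamma_{\rm lti}\le4\eta^{1/4}\gamma_{\rm dec}$.*

**Remark 1.** If $G$ commutes with a transitive group of permutation matrices, then so does each $\Pi$, and $\eta=1$. This is what we mean by interchangeable ports. More generally, if $G(j\omega)$ has an orthonormal eigenbasis whose entries have squared modulus at most $\eta/n$, then $G$ is $\eta$-homogeneous.

**Corollary 1.** *Every lossless process satisfies $\gamma_{\rm lti}^2\le8n^{1/4}\tau$. If $G(s)$ is a scalar transfer function times $\mathbf 1\mathbf 1^{\mathsf T}$, then $\gamma_{\rm dec}^2\ge\frac12n^{1/4}\tau$.*

The proofs use two lemmas. The first limits how strongly a control signal can be correlated with the disturbance. Whatever a station learns about $w$, including anything the other stations signal to it, arrives through $h$, and $h$ is penalised in the cost. The argument is a path space version of a familiar change of measure inequality [11], [12]. We allow additional measurements and messages, for use in Section III-B.

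**Lemma 1.** *Let $\ell$ be a real $1\times n$ Schwartz kernel whose Fourier transform has length at most $a>0$ at every frequency, and let $\zeta(t)=\int_0^T\ell(t-s)\,dw(s)$. Suppose that $\|u\|_T<\infty$. Suppose also that on $[0,T]$ the signal $u_k$ is a measurable function of $R$, of the paths $(y_i)_{i\in S}$ on $[0,T]$, and of a random variable taking at most $N$ values. Then*
$$\Big|\mathbb E\int_0^T\zeta u_k\,dt\Big|\le a\|u_k\|_T\Big(\sum_{i\in S}\|h_i\|_T^2+2\ln N\Big)^{1/2}.$$

*Proof.* We use two standard facts about the relative entropy $\mathrm{KL}$.

1. If a Brownian motion is given an adapted drift $b$, the relative entropy of the resulting law with respect to Wiener measure is at most $\frac12\|b\|_T^2$. This is Föllmer's inequality [13, Proposition 1].
2. $\mathbb E_{\mathbb P}f\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$. This is the Gibbs variational inequality.

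Let $\mathbb P$ and $\mathbb Q$ be the laws of $(R,w,y_S)$ and $(R,w,v_S)$ on $[0,T]$. The first fact, applied conditionally on $R$, gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac12\sum_{i\in S}\|h_i\|_T^2$.

Let $U_1,\dots,U_N$ be the functions of $(R,y_S)$ that give $u_k$ for each value of the finite random variable. Set $U_i=0$ wherever it is not square integrable. For $\theta\in\mathbb R$ put
$$f_i=\theta\int_0^T\zeta U_i\,dt-\frac{\theta^2a^2}2\int_0^TU_i^2\,dt .$$
Under $\mathbb Q$, $U_i$ is independent of $w$. Given $U_i$, the first integral is therefore a centred Gaussian, and by Parseval's identity its variance is at most $a^2\int U_i^2$. Hence $\mathbb E_{\mathbb Q}e^{f_i}\le1$, and $f=\max_if_i$ satisfies $\mathbb E_{\mathbb Q}e^f\le N$. The second fact gives
$$\theta\,\mathbb E\int_0^T\zeta u_k\,dt-\frac{\theta^2a^2}2\|u_k\|_T^2\le\mathbb E_{\mathbb P}f\le\frac12\sum_{i\in S}\|h_i\|_T^2+\ln N .$$
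Maximising over $\theta$ proves the claim. ∎

The second lemma records the consequences of the energy balance for passive controllers, connected in negative feedback.

**Lemma 2.** *Let $K$ be diagonal, rational, proper and stable, with $\operatorname{Re}K(j\omega)\succ0$ for all real $\omega$. Then $K$ stabilises $G$, and $Y=(I+GK)^{-1}G$ satisfies*
$$\|(\operatorname{Re}K)^{1/2}Y\|_2^2=\|Y(\operatorname{Re}K)^{1/2}\|_2^2=\tau/2. \tag{5}$$
*If also $K$ is strictly proper and $\operatorname{Re}K\succeq K^*K$ on the imaginary axis, then*
$$J\le\|Y\|_2^2+2\|K\|_2^2+2\tau. \tag{6}$$

*Proof.* Consider a closed loop eigenvector with eigenvalue $s$, where $\operatorname{Re}s\ge0$. It satisfies $u=-K(s)h$ and $(sI-A)x=Bu$. By (2),
$$(\operatorname{Re}s)\,x^*Px=-h^*(\operatorname{Re}K(s))h .$$
Poisson's formula gives $\operatorname{Re}K(s)\succ0$, so $h=0$ and $u=0$. Observability forces $x=0$, and the controller state vanishes because the controller is stable. So there is no such eigenvector.

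Since $Y=G(I-KY)=(I-YK)G$ and $G$ is skew-Hermitian,
$$Y+Y^*=2Y^*(\operatorname{Re}K)Y=2Y(\operatorname{Re}K)Y^* .$$
The impulse response of $Y$ starts at $CB$, so $\frac1{2\pi}\int\operatorname{tr}(Y+Y^*)\,d\omega=\tau$. This proves (5).

Up to sign, the four blocks of $T_{zw}$ are $Y$, $YK$, $KY$ and $K-KYK$. If $\operatorname{Re}K\succeq K^*K$, then $|K_{kk}|\le1$, and (5) bounds each of $\|KY\|_2^2$ and $\|YK\|_2^2$ by $\tau/2$. Thus $\|K-KYK\|_2^2\le2\|K\|_2^2+\tau$, and (6) follows. ∎

*Proof of Theorem 1.*

*The lower bound:* For a complex $n\times n$ matrix $\Gamma$, let
$$Q_\omega(\Gamma)=2\operatorname{Re}\operatorname{tr}(G^*\Gamma)-\|\Gamma\|^2 .$$
Call $\Gamma$ feasible if every row of $G^*\Gamma$ has length at most one. With multipliers $D$ for these $n$ constraints, the Lagrangian is
$$Q_\omega(\Gamma)-\operatorname{tr}(\Gamma^*GDG^*\Gamma)+\operatorname{tr}D .$$
Its maximum over $\Gamma$ is the objective in (3). Since $\Gamma=0$ is strictly feasible, strong duality gives
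$$\Psi_-(\omega)=\max\{Q_\omega(\Gamma):\Gamma\text{ feasible}\}. \tag{7}$$

We claim that $\frac1{2\pi}\int Q_\omega(\Gamma(\omega))\,d\omega$ can be made arbitrarily close to $I_-$ by a function $\Gamma(\omega)$ that is feasible at each frequency, smooth, compactly supported away from the poles of $G$, and satisfies $\Gamma(-\omega)=\overline{\Gamma(\omega)}$.

To see this, note that $\Psi_-$ is upper semicontinuous by (3). A strictly feasible, nearly optimal matrix at one frequency therefore remains so at nearby frequencies. On a large compact set that avoids the poles, patch finitely many such matrices together with a smooth partition of unity. Then average the result with $\overline{\Gamma(-\omega)}$. Both steps preserve feasibility and near optimality, because the constraints are convex, $Q_\omega$ is concave and $Q_\omega(0)=0$.

Fix such a $\Gamma$, and a decentralised $u$ with $J(u)<\infty$. The functions $\Gamma$ and $(-j\omega I-A^{\mathsf T})^{-1}C^{\mathsf T}\Gamma$ are the Fourier transforms of real Schwartz kernels $\phi$ and $\xi$. The kernel $\ell=B^{\mathsf T}\xi$ has Fourier transform $G^*\Gamma$. Define the smooth, non-adapted processes
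$$\alpha(t)=\int_0^T\phi(t-s)\,dw(s),\qquad p(t)=\int_0^T\xi(t-s)\,dw(s),\qquad\zeta=B^{\mathsf T}p .$$
Then $\dot p=-A^{\mathsf T}p-C^{\mathsf T}\alpha$. Integrating by parts along each sample path gives
$$\int_0^T\zeta^{\mathsf T}dw=p(T)^{\mathsf T}x(T)+\int_0^T\alpha^{\mathsf T}h\,dt-\int_0^T\zeta^{\mathsf T}u\,dt, \tag{8}$$
where the left side is a Riemann–Stieltjes integral.

We now take expectations in (8). From its Riemann sums, the left side has mean
$$T\operatorname{tr}\ell(0)=\frac T{2\pi}\int\operatorname{tr}(G^*\Gamma)\,d\omega .$$
Itô's formula and (2) give
$$\mathbb E\,x(T)^{\mathsf T}Px(T)=2\,\mathbb E\int_0^Th^{\mathsf T}u\,dt+\tau T=O(T).$$
Since $\mathbb E|p(T)|^2$ is bounded, the boundary term has mean $O(\sqrt T)$. Finally $\|\alpha\|_T^2\le T\|\Gamma\|_2^2$. Doubling (8) and using $2\alpha^{\mathsf T}h\le|\alpha|^2+|h|^2$, we obtain
$$\frac T{2\pi}\int Q_\omega(\Gamma)\,d\omega\le\|h\|_T^2+2\sum_k\Big|\mathbb E\int_0^T\zeta_ku_k\,dt\Big|+O(\sqrt T). \tag{9}$$

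Apply Lemma 1 to each row of $\ell$, with $a=1$, $S=\{k\}$ and $N=1$. The sum in (9) is then at most $\sum_k\|u_k\|_T\|h_k\|_T\le\|u\|_T\|h\|_T$. Moreover
$$\|h\|_T^2+2\|u\|_T\|h\|_T\le\tfrac53\left(\|h\|_T^2+\|u\|_T^2\right).$$
Dividing by $T$, letting $T\to\infty$ and optimising over $\Gamma$ gives $I_-\le\frac53J(u)$.

*The upper bound:* We first choose a damping level at each frequency, ignoring causality. We then show that the reactive part that causality requires costs only a constant factor.

For $g>0$ let
$$F(g,\omega)=\|(I+gG)^{-1}G\|^2=\sum_l\frac{\sigma_l^2}{1+g^2\sigma_l^2}.$$
By Lemma 2, $A-gBC$ is Hurwitz, so $F$ is jointly continuous, even at the poles of $G$. For constant $g$, (5) gives
$$\frac1{2\pi}\int F(g,\omega)\,d\omega=\frac\tau{2g}. \tag{10}$$

Define $g_0(\omega)$ as the solution of $F(g_0,\omega)=4ng_0^2$, with $g_0=0$ where $G=0$. Since $F-4ng^2$ is strictly decreasing in $g$, the function $g_0$ is well defined and continuous. It is even and $O(1/|\omega|)$, and $F\le n/g^2$ gives $g_0\le1/\sqrt2$. Put $W=4n\|g_0\|_2^2$. Then
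$$\tau\le\sqrt2\,W\qquad\text{and}\qquad W\le I_+. \tag{11}$$
The first inequality follows from $F(g_0,\omega)\ge F(1/\sqrt2,\omega)$ and (10). For the second, put $d=tg_0^2$ in (4). If $t\le1$, the objective is at least $F(g_0,\omega)=4ng_0^2$. If $t\ge1$, it is at least $ng_0^2(t+4/t)\ge4ng_0^2$.

Take $\varepsilon>0$, and take $\Omega$ so large that $\|G\|\le\frac12$ for $|\omega|>\Omega$. Let $g_1$ be even, continuous and compactly supported, with $0\le g_1\le g_0$, and $g_1=g_0$ on $[-\Omega,\Omega]$. Approximating $(1+\omega^2)g_1$ uniformly by a polynomial in $1/(1+\omega^2)$ gives an even rational function $g$ with
$$g_1<g\le g_1+\frac{\varepsilon}{1+\omega^2}.$$
Let $q$ be the stable, strictly proper rational function with $\operatorname{Re}q(j\omega)=g(\omega)$. Since $q$ and $q^*$ are orthogonal, $\|q\|_2^2=2\|g\|_2^2$. The controller is
$$K=\kappa I,\qquad\kappa=\frac q{1+q}. \tag{12}$$
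It is stable because $\operatorname{Re}q>0$ in the closed right half plane. On the imaginary axis $|1+q|\ge1+g$, and direct calculation gives
$$\operatorname{Re}\kappa\ge\frac g{1+g},\qquad|\kappa|\le\frac{|q|}{1+g},\qquad\operatorname{Re}\kappa\ge|\kappa|^2. \tag{13}$$
So both parts of Lemma 2 apply.

Write a nonzero eigenvalue of the normal matrix $G$ as $1/(j\theta)$, with $\theta$ real. The corresponding eigenvalue of $Y$ is $1/(j\theta+\kappa)$. We have
$$\operatorname{Re}\kappa\le|j\theta+\kappa|,\qquad|\theta|\operatorname{Re}\kappa=\big|\operatorname{Im}[(j\theta+\kappa)\bar\kappa]\big|\le|j\theta+\kappa|\,|\kappa| .$$
Together these give
$$\frac1{|j\theta+\kappa|^2}\le\frac{g^2+|\kappa|^2}{(\operatorname{Re}\kappa)^2}\cdot\frac1{\theta^2+g^2}.$$
For $|\omega|\le\Omega$ we have $g\ge g_0$, and hence $F(g,\omega)\le4ng^2$. Summing over the eigenvalues and using (13),
$$\|Y\|^2\le4n\left[(1+g)^2g^2+|q|^2\right],\qquad|\omega|\le\Omega .$$
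For $|\omega|>\Omega$, the bound $|\kappa|\le1$ gives $\|Y\|\le2\|G\|$. Also $2\|K\|_2^2\le4n\|g\|_2^2$.

Substitute these bounds into (6), and let $\varepsilon\to0$ and $\Omega\to\infty$. By (11),
$$\gamma_{\rm lti}^2\le\left[(1+1/\sqrt2)^2+2+1+2\sqrt2\right]W\le9I_+ .$$

*The homogeneous case:* Let $d$ attain the minimum in (4). The first order condition is
$$\sum_l\frac{\sigma_l^4}{(1+d\sigma_l^2)^2}\le n,\quad\text{with equality if }d>0 .$$
Take $\Gamma=(I+dGG^*)^{-1}G$. Then
$$Q_\omega(\Gamma)=\sum_l\frac{\sigma_l^2}{1+d\sigma_l^2}+d\sum_l\frac{\sigma_l^4}{(1+d\sigma_l^2)^2}=\Psi_+(\omega).$$
Because $G$ is normal, $G^*\Gamma=GG^*(I+dGG^*)^{-1}$. Homogeneity and the first order condition show that its rows have squared length at most $\eta$. So $\Gamma/\sqrt\eta$ is feasible in (7), and concavity gives $\Psi_-\ge\Psi_+/\sqrt\eta$. Therefore $I_+\le\sqrt\eta\,I_-$ and $\gamma_{\rm lti}^2\le15\sqrt\eta\,\gamma_{\rm dec}^2$. ∎

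*Proof of Corollary 1.* Let $\mu$ be the sum over $l$ of the images of $d\omega/2\pi$ under $\omega\mapsto1/\sigma_l(\omega)$, omitting zero singular values. By (10), for every $g>0$,
$$\int\frac{d\mu(\theta)}{\theta^2+g^2}=\frac\tau{2g}=\frac\tau\pi\int_0^\infty\frac{d\theta}{\theta^2+g^2}.$$
Uniqueness of Stieltjes transforms gives $d\mu=(\tau/\pi)\,d\theta$, which is a matrix form of Boole's identity [14].

Let $\psi_n(\theta)=\min_{d\ge0}\{nd+1/(\theta^2+d)\}$. This equals $2\sqrt n-n\theta^2$ for $\theta\le n^{-1/4}$, and $\theta^{-2}$ otherwise. Taking $d$ in (4) to be the largest of the individual minimisers shows that $\Psi_+\le\sum_l\psi_n(1/\sigma_l)$. Hence
$$I_+\le\frac\tau\pi\int_0^\infty\psi_n\,d\theta=\frac8{3\pi}\,n^{1/4}\tau, \tag{14}$$
with equality when $G$ has rank one. A multiple of $\mathbf 1\mathbf 1^{\mathsf T}$ has rank one and $\eta=1$. Both claims now follow from Theorem 1. ∎

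## III. Implications for power system control

We now turn to the power system model of [1]. It is linearised and undamped, and has unit noise intensities and cost weights. The conclusions should be read as scaling laws for that model.

### A. Applying Theorem 1 to swing equation models

After the internal buses are eliminated, the transfer function from power injections to generator frequencies is
$$G(s)=s\,(Ms^2+K_{\rm red})^{-1},\qquad M=\operatorname{diag}(M_1,\dots,M_n). \tag{15}$$
Here $M_k>0$ are the inertias, and $K_{\rm red}$ is the Laplacian of a connected graph with positive weights. It is shown in [1] that (15) is lossless, with
$$\tau=\sum_k\frac1{M_k}=\frac n{\bar M},$$
where $\bar M$ is the harmonic mean of the inertias. The centralised limit is thus $2n/\bar M$. Let $\lambda$ be the largest eigenvalue of $K_{\rm red}$.

**Theorem 2.** *Every model of the form (15) satisfies*
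$$\gamma_{\rm dec}^2\le\gamma_{\rm lti}^2\le8\,\frac n{\bar M}\min\left\{n^{1/4},\,(1+\lambda\bar M)^{1/6}\right\}.$$
*Every ring of $n\ge3$ identical machines joined by identical lines satisfies*
$$\gamma_{\rm dec}^2\ge\frac1{80}\,\frac n{\bar M}\min\left\{n^{1/4},\,(1+\lambda\bar M)^{1/6}\right\}.$$

The upper bound needs no homogeneity. Rings realise all values of $\bar M$ and $\lambda$, so the theorem gives the worst case for each $(n,\bar M,\lambda)$ with $n\ge3$, up to absolute constants.

*Proof.*

*The upper bound:* The term $n^{1/4}$ comes from Corollary 1. For the other term, use the filtered droop controllers
$$K_{kk}(s)=\frac{g\beta_k}{s+\beta_k},\qquad g=(1+\lambda\bar M)^{-1/6},\qquad\beta_k=\frac g{M_k}+\sqrt{\frac\lambda{M_k}}. \tag{16}$$
Here $\operatorname{Re}K=K^*K/g$ and $g\le1$, so Lemma 2 applies. Put $Z=KY/g$ and $E=Y-Z$. By (5), $\|Z\|_2^2=\tau/(2g)$.

Use the same letters for the impulse responses. Let $\beta=\operatorname{diag}(\beta_k)$ and $\Theta(t)=\int_0^tY$. Then
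$$\dot Z=\beta E,\qquad\dot E=-M^{-1}K_{\rm red}\Theta-gM^{-1}Z-\beta E,$$
with $Z(0)=0$ and $E(0)=M^{-1}$. Since $Z$ also vanishes at infinity, each row of $Z$ is orthogonal in $L^2(0,\infty)$ to the same row of $E$.

Take the inner product of the second equation with $\beta^{-1}E=\beta^{-2}\dot Z$, and integrate the term in $\Theta$ by parts. This gives
$$\|E\|_2^2=\sum_k\frac1{2M_k^2\beta_k}+\left\langle Z,\beta^{-2}M^{-1}K_{\rm red}Y\right\rangle\le\|Z\|_2^2+\|Z\|_2\|Y\|_2 ,$$
where we used $M_k\beta_k\ge g$ and $M_k\beta_k^2\ge\lambda$. Since $\|Y\|_2^2=\|Z\|_2^2+\|E\|_2^2$, it follows that $\|Y\|_2\le2\|Z\|_2$. Thus $\|Y\|_2^2\le2\tau/g$.

By the Cauchy–Schwarz inequality, $\sum_kM_k^{-1/2}\le\tau\sqrt{\bar M}$. Hence
$$2\|K\|_2^2=g^2\sum_k\beta_k\le g^3\tau+g^2\tau\sqrt{\lambda\bar M}\le2\tau/g ,$$
and (6) gives $J\le6\tau/g$.

*The lower bound:* A ring has $\eta=1$, so $I_-=I_+$. If the lines have weight $b$, the eigenvalues of $K_{\rm red}$ are $\lambda_l=4b\sin^2(\pi l/n)$. Put $\nu=\bar M\omega$ and $\nu_l=\sqrt{\bar M\lambda_l}$, so that $1/\sigma_l=|\nu-\nu_l^2/\nu|$. This time let
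$$g=\max\{n^{-1/4},(1+\lambda\bar M)^{-1/6}\}.$$
For $\nu>0$, let $N(\nu)$ count the indices $0\le l\le n/3$ with $\nu_l\le\nu\le\nu_l+g$. Each of these indices has $1/\sigma_l\le2g$.

In this range, consecutive $\nu_l$ differ by at least $\pi\sqrt{\bar Mb}/n\ge\sqrt{\lambda\bar M}/n$. Therefore
$$N(\nu)\le\min\Big\{n,\;1+\frac{ng}{\sqrt{\lambda\bar M}}\Big\}\le5ng^4 .$$
For the last step, if $\lambda\bar M<1$ then $g^4\ge2^{-2/3}$. If $\lambda\bar M\ge1$, then $1\le ng^4$ and $(\lambda\bar M)^{-1/2}\le\sqrt2\,g^3$.

If $d\le g^2$, the sum in (4) is at least $N(\nu)/(5g^2)$. If $d\ge g^2$, then $nd\ge N(\nu)/(5g^2)$. Since $\int N\,d\nu\ge ng/3$,
$$I_+\ge\frac1{\pi\bar M}\int_0^\infty\frac{N(\nu)}{5g^2}\,d\nu\ge\frac\tau{15\pi g}.$$
Theorem 1 gives $\gamma_{\rm dec}^2\ge\tau/(25\pi g)\ge\tau/(80g)$. ∎

**Remark 2.** With equal inertias, the eigenvectors of $G(j\omega)$ are those of $K_{\rm red}$. A uniform chain therefore has $\eta\le2$, and a uniform planar rectangular grid has $\eta\le4$. For these networks too, Theorem 1 determines $\gamma_{\rm dec}$ up to an absolute constant.

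### B. The impact of inertia, topology and communication

*Reduced inertia:* If $\lambda\bar M\le1$, the controllers (16) achieve $J<7\tau$, which is within a factor of two of the centralised $H_2$ norm. In this regime the loss of performance identified in [1] is almost the whole story, and communication has little to add. On a ring with $1\le\lambda\bar M\le n^{3/2}$, the optimal decentralised cost per bus is instead of order $\lambda^{1/6}\bar M^{-5/6}$. Adding inertia then helps less than the centralised formula predicts, and stiffer lines make the problem harder.

*Topology:* Consider identical machines on a complete graph with identical lines. There is one simple mode and one mode of multiplicity $n-1$. Applying the argument for (14) to these two groups of singular values gives
$$I_+\le\frac8{3\pi\bar M}\Big[n^{1/4}+(n-1)\Big(\frac n{n-1}\Big)^{1/4}\Big].$$
So $\gamma_{\rm lti}^2\le16\tau$ at every stiffness. A sufficiently stiff ring of the same machines has the same centralised limit, but its decentralised limit is of order $n^{1/4}\tau$.

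*Communication:* Suppose that each measurement is available to at most $\Delta$ stations. Suppose also that station $k$ receives digital messages, produced in any way, which over $[0,T]$ take at most $e^{\rho_kT+o(T)}$ values. Let $\rho=\sum_k\rho_k$. If the rows of $G^*\Gamma$ have length at most $a$, Lemma 1 bounds the sum in (9) by
$$a\|u\|_T\left(\Delta\|h\|_T^2+2\rho T+o(T)\right)^{1/2}.$$
When $\rho=0$, scaling a feasible $\Gamma$ by $\Delta^{-1/2}$ gives $J\ge\frac35I_-/\sqrt\Delta$. Sharing measurements with a bounded number of neighbours therefore changes only the constants in our lower bounds.

For the lumped model $G(s)=\mathbf 1\mathbf 1^{\mathsf T}/(M_{\rm tot}s)$ one can say more. Allowing rows of length $a$ replaces $nd$ by $a^2nd$ in (4). So (9) and the equality case of (14) give
$$\frac8{3\pi}(a^2n)^{1/4}\tau\le J+2a\sqrt{J(\Delta J+2\rho)}\qquad\text{for all }a>0 .$$
Choose $a$ so that the left side equals $2J$, and write $r=J/\tau$. Then
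$$n\le124\,r^3\left(\Delta r+2\rho/\tau\right).$$
To stay within a constant factor of the centralised limit, either $\Delta$ or $\rho/\tau$ must grow linearly with $n$.

### C. Near optimal control structures

The controllers (12) and (16) are droop controllers with frequency dependent gain, in the spirit of the dynamic droop control of [15]. On homogeneous systems, Theorem 1 shows that no signalling scheme improves on (12) by more than a factor depending on $\eta$. Time variation is known to let decentralised controllers communicate through the plant [16]. The next result shows that on inhomogeneous lossless systems this can change the order of the cost.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For every $n=m^3$ with integer $m\ge2$, some third order lossless process with $\tau=3$ satisfies*
$$\gamma_{\rm dec}^2\le c_0\,n^{1/6}\qquad\text{and}\qquad\gamma_{\rm lti}^2\ge n^{1/4}/18 .$$

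*Proof.* Put $\varepsilon=m^{-1/2}$. Define unit vectors $c,e\in\mathbb R^n$ by
$$(c_k,e_k)=\begin{cases}(1/m,\ \varepsilon),&k\le m,\\ \big(1/(m\sqrt{m+1}),\ 0\big),&k>m.\end{cases}$$
Then $\sum_kc_k^4\le2/n$. We take
$$G(s)=\frac{cc^{\mathsf T}}s+\frac{2s\,ee^{\mathsf T}}{s^2+\Omega^2},$$
where $\Omega$ is sufficiently large, depending on $m$.

*Time-invariant controllers:* Let $L=\sqrt n/8$, and fix $0<|\omega|\le1/(2\sqrt L)$. We claim that for all large $\Omega$, every diagonal complex matrix $K$ gives $\|T_{zw}(j\omega)\|^2>L$.

Otherwise, along a sequence $\Omega\to\infty$, the matrices $Y$, $KY$ and $V=(I-KY)K$ all have norm at most $\sqrt L$. Now $KY=VG$ and $G\to cc^{\mathsf T}/(j\omega)$. Along a subsequence, therefore, $KY\to tc^{\mathsf T}$ for a vector $t$ with $|t|\le\sqrt L$. Since $\sqrt L/m<\frac12$, eventually $|(KY)_{kk}|\le\frac12$ for all $k$. From $V_{kk}=(1-(KY)_{kk})K_{kk}$ we obtain $\|K\|\le2\sqrt L$.

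Pass to a further subsequence on which $K$ and $Y$ converge. In the limit, $Y=G(I-KY)$ becomes $(j\omega+c^{\mathsf T}Kc)Y=cc^{\mathsf T}$. Hence
$$1\le\left(|\omega|+|c^{\mathsf T}Kc|\right)\sqrt L\le\tfrac12+2L\sqrt{2/n}<1,$$
which is a contradiction. The claim and Fatou's lemma give
$$\liminf_{\Omega\to\infty}\gamma_{\rm lti}^2\ge\frac{\sqrt L}{2\pi}>\frac{n^{1/4}}{18}.$$

*A signalling controller:* The first $m$ stations use the fast mode to pool their measurements. Let
$$\chi(t)=\begin{bmatrix}1\\\sqrt2\cos\Omega t\\\sqrt2\sin\Omega t\end{bmatrix},\qquad F_\varepsilon=\begin{bmatrix}0&-1&0\\1&\varepsilon&0\\0&0&\varepsilon\end{bmatrix},\qquad\Lambda=\operatorname{diag}(\varepsilon,1,1).$$
For $k\le m$ use
$$d\xi_k=-2\varepsilon\xi_k\,dt+2\varepsilon\chi\,dy_k,\qquad u_k=-\chi^{\mathsf T}F_\varepsilon\xi_k ,$$
and set $u_k=0$ for $k>m$.

In coordinates that rotate with the fast mode, the plant is $dX=\mathcal B(t)(u\,dt+dw)$ and $h=\mathcal B(t)^{\mathsf T}X$, where $\mathcal B$ has rows $c^{\mathsf T}$, $\chi_2e^{\mathsf T}$ and $\chi_3e^{\mathsf T}$. Each of the first $m$ columns of $\mathcal B$ equals $\varepsilon\Lambda\chi$.

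The closed loop covariance obeys an affine differential equation whose coefficients have period $2\pi/\Omega$. We use the averaging theorem [17, Theorem 10.4]: if the averaged equation is exponentially stable, then for large $\Omega$ the solutions converge to a periodic solution within $O(1/\Omega)$ of its equilibrium.

Both $\chi\chi^{\mathsf T}$ and $\mathcal B\mathcal B^{\mathsf T}$ average to $I$, and $\Lambda F_\varepsilon\Lambda=\varepsilon F_1$. With $\Xi=\varepsilon\Lambda^{-1}\sum_k\xi_k$, the averaged covariance of $(X,\Xi)$ is therefore that of
$$dX=-\varepsilon F_1\Xi\,dt+dw',\qquad d\Xi=2\varepsilon(X-\Xi)\,dt+2\varepsilon\Lambda^{-1}dv',$$
where $w'$ and $v'$ are independent standard Brownian motions.

The drift matrix is $\varepsilon$ times a fixed matrix. That matrix has eigenvalues $-1\pm\sqrt{1-2z}$ for $z\in\{1,e^{\pm j\pi/3}\}$, and their real parts are at most $-1+3^{1/4}/\sqrt2<0$. The noise coefficients are bounded independently of $m$. So $(X,\Xi)$ has stationary covariance $O(1/\varepsilon)$.

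The remaining $m-1$ orthonormal combinations of the $\xi_k$ are driven by sensor noise alone, and each has averaged covariance $\varepsilon I$. Finally, $|h|^2+|u|^2$ is bounded by an absolute constant times $|X|^2+\sum_k|\xi_k|^2$. For large $\Omega$ the cost is therefore $O(1/\varepsilon+m\varepsilon)=O(n^{1/6})$. ∎

## IV. Conclusions

The decentralised $H_2$ limit of a lossless system, taken over all causal controllers, has been bounded above and below by two frequency integrals. For homogeneous systems they agree up to a factor independent of size and order, and passive linear control is near optimal. For the swing equations, the harmonic mean law acquires a worst case factor of order $\min\{n^{1/4},(1+\lambda\bar M)^{1/6}\}$. The constants have not been optimised. The order of the limit for an individual inhomogeneous system remains open, and Theorem 3 shows that it must account for signalling.
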